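# Resilient decentralized optimization under data injection attack at the speed of the local solvers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider networked agents that solve copies of one optimization problem while an adversary corrupts the data of some of them. Yu, Chen and Kar showed that if all local iterates converge at rate $t^{-\delta}$, median consensus with signed innovations recovers the true minimizer at a rate whose exponent is smaller than both $\delta$ and $1$. We remove both restrictions and determine the best possible rate. In the proposed algorithm, every agent eventually outputs the *exact* coordinate-wise median of a recent set of local iterates. The agents are deterministic and anonymous, do not know the network size, and store and broadcast a constant number of vectors. They inherit every polynomial rate and every linear convergence ratio of the local solvers, even if a minority of the local iterates is arbitrary. Over i.i.d. networks that are connected on average, the delay is almost surely eventually at most $\kappa\ln t$, for any chosen $\kappa>1/I$, where $I$ is the minimum-cut exponent of the network. We prove that no algorithm can guarantee the corresponding accuracy for $\kappa\le 1/I$. Polynomial rates are also preserved over stationary ergodic networks.**

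***Index Terms*—data injection attack, median consensus, random networks, optimal convergence rate**

## I. Introduction

Agents that learn from locally stored data are exposed to corruption of that data, and cooperation over a network is a natural defense. Surveys of this problem, and of the Byzantine model in which the agents themselves misbehave, can be found in [2], [3].

We adopt the model of Yu, Chen and Kar [1]. Each of $N$ agents runs a local solver that produces iterates $\mathbf w_n^t\in\mathbb R^d$. Without attack, all of them approach the same minimizer $\mathbf w^*$. An attack changes the iterates of some agents, but every agent follows the communication protocol. The estimator of [1] is

$$\mathbf x_n^{t+1}=\mathbf x_n^t-\beta_t\sum_{m\in\Omega_n^t}(\mathbf x_n^t-\mathbf x_m^t)-\alpha_t\,\mathrm{sign}(\mathbf x_n^t-\mathbf w_n^t),\tag{1}$$

with $\alpha_t=\alpha_0(t+1)^{-\tau_1}$, $\beta_t=\beta_0(t+1)^{-\tau_2}$ and $0<\tau_2<\tau_1<1$. Suppose that all local iterates, including the attacked ones, converge with error $o(t^{-\delta})$ to limits whose median is $\mathbf w^*$, and that the network is i.i.d. and connected on average. Theorem 1 of [1] then gives error $o(t^{-\tau_3})$ almost surely (a.s.) for every $\tau_3<\min\{\delta,\tau_1-\tau_2\}$. The guaranteed rate is thus slower than $1/t$, even when the local solvers converge linearly.

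This paper makes three contributions.

1. We give an algorithm that attains $o(t^{-\delta})$ itself for every $\delta>0$ and preserves the ratio of any linearly convergent solver. It needs no knowledge of the solver or the network.
2. We weaken the hypotheses. The attacked iterates may be unbounded, nonconvergent and chosen with knowledge of the future. For polynomial rates, the network need only be stationary and ergodic.
3. We find the exact cost of decentralization. For solvers with error $O(\rho^t)$, error $O(t^a\rho^t)$ can be guaranteed if and only if $a>\ln(1/\rho)/I$, with $I$ defined in (3). The lower bound allows identifiers, randomization and unlimited messages.

Several other approaches to median consensus are related. Clipped innovations [4] handle noisy observations, with a rate exponent below $1/2$. The ADMM methods of [5], [6] converge linearly to a neighborhood of a moving solution. They keep a variable for each link, and their guaranteed ratio is set by the ADMM operator and the link probabilities, however fast the local solvers are. The exact quantile algorithms of [7], [8] are randomized gossip protocols. In anonymous dynamic networks, history trees [9] give exact medians, with messages that contain all distinct inputs. Versions with short messages [10], [11] are analyzed for networks that are connected in every round or in every window of fixed length, which i.i.d. link failures generally violate. If messages could carry all $N$ iterates, our delay could also be obtained from [9] or by flooding with identifiers. Our algorithm reaches it with anonymous broadcasts of $O(d)$ numbers, as in (1).

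The new ingredient is a selection routine that stores two input values and two integers, and whose progress survives network outages of any length. It borrows several ideas. Its integer update combines threshold load balancing [12] with center-free resource allocation [13]. Rounding an approximate order statistic of integer data appears in [14], and our increasing labels resemble those of push–relabel methods [15]. The exponent $I$, and the method of counting connected time intervals, come from the analysis of linear consensus in [16].

Section II states the assumptions, and Section III gives the algorithm and the results. Sections IV and V prove the upper and lower bounds.

**Notations.** At step $t$ the network is an undirected simple graph $G_t$ on $[N]$, $N\ge2$, with Laplacian $L_t$. The neighbors of $n$ form the set $\Omega_n^t$. An interval of steps $[a,b)$ is *connected* if the union of $G_a,\dots,G_{b-1}$ is connected. We put $\nu=\lceil N/2\rceil$ and write $\mathrm{med}$ for the $\nu$-th smallest of $N$ numbers, applied coordinate-wise to vectors. Let $\boldsymbol\mu^t=\mathrm{med}(\mathbf w_1^t,\dots,\mathbf w_N^t)$. The norm $\|\cdot\|$ is the maximum norm, which is within a factor $\sqrt d$ of the Euclidean norm.

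## II. Problem statement

At step $t$, agent $n$ obtains $\mathbf w_n^t$, broadcasts one message, receives the multiset of messages sent by $\Omega_n^t$, and forms an estimate $\mathbf x_n^{t+1}$ of $\mathbf w^*$. As in (1), the agents know $t$, and the local iterates are their only source of information about $\mathbf w^*$.

**Assumption 1.** *Almost surely, there is a nonincreasing, possibly random sequence $\varepsilon_t\to0$ such that, for every $t$ and every coordinate $i$, more than $N/2$ agents satisfy $w_{n,i}^t\le w_i^*+\varepsilon_t$, and more than $N/2$ agents satisfy $w_{n,i}^t\ge w_i^*-\varepsilon_t$.*

Each of these two sets has at least $\lfloor N/2\rfloor+1=N-\nu+1\ge\nu$ members. Hence

$$\|\boldsymbol\mu^t-\mathbf w^*\|\le\varepsilon_t.\tag{2}$$

**Remark 1.** Assumptions 1 and 2 of [1] say that $\|\mathbf w_n^t-\mathbf w_n^*\|=o(t^{-\delta})$ a.s., where the limits $\mathbf w_n^*$ have the unique coordinate-wise median $\mathbf w^*$. They imply our Assumption 1 with
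$$\varepsilon_t=\sup_{s\ge t}\max_n\|\mathbf w_n^s-\mathbf w_n^*\|=o(t^{-\delta}).$$
Our assumption also holds whenever the iterates of a strict majority converge to $\mathbf w^*$. The maximum is then taken over that majority, and the remaining iterates are arbitrary.

We use one of two network models.

**Assumption 2.** *The sequence $\{L_t\}$ is stationary and ergodic, and $\lambda_2(\mathbb E L_0)>0$.*

**Assumption 3.** *The sequence $\{L_t\}$ is i.i.d., and $\lambda_2(\mathbb E L_0)>0$.*

Assumption 3 is the model of [1], and it implies Assumption 2. Under Assumption 3, define

$$p=\max_{\emptyset\ne S\subsetneq[N]}\mathbb P(\text{no link of }G_0\text{ leaves }S),\qquad I=-\ln p.\tag{3}$$

The links of positive probability form a connected graph, so $p<1$ and $I\in(0,\infty]$. We set $1/\infty=0$.

**Remark 2.** If the links of a graph with edge connectivity $c$ fail independently with probability $f$, then $I=c\ln(1/f)$. We never assume that the iterates are independent of the network.

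## III. Algorithm and main results

We first describe a *selection routine* for fixed real inputs $v_1,\dots,v_N$. It has one integer parameter $M\ge1$. Put $R=4M^2$, $\Lambda=4M^4$, and

$$g(r,z)=\min\{\max\{Rr,\,z-\Lambda\},\,z+\Lambda\},\qquad \psi(u)=\begin{cases}\mathrm{sign}(u),&|u|\ge2M,\\0,&|u|<2M.\end{cases}$$

Thus $g(r,z)$ is the projection of $Rr$ onto $[z-\Lambda,z+\Lambda]$.

Agent $n$ keeps an integer *label* $r_n$, an integer *load* $z_n$ and a *candidate* $c_n$. Their initial values are $0$, $0$ and $v_n$. The agent's *level* and *rounded level* are

$$y_n^t=g(r_n^t,z_n^t),\qquad j_n^t=\lfloor y_n^t/R+1/2\rfloor.$$

It broadcasts $(y_n^t,c_n^t)$ and then computes, in this order,

$$z_n^{t+1}=z_n^t-\sum_{m\in\Omega_n^t}\psi(y_n^t-y_m^t),\tag{4}$$

$$r_n^{t+1}=\begin{cases}\max\{r_n^t,\,j_n^t+1\},&c_n^t<v_n,\\ r_n^t,&\text{otherwise},\end{cases}\tag{5}$$

$$c_n^{t+1}=\min\Big(\{c_m^t: m\in\Omega_n^t\cup\{n\},\ j_m^t\ge j_n^{t+1}\}\cup\{v_n: r_n^{t+1}\ge j_n^{t+1}\}\Big).\tag{6}$$

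The last set is $\{v_n\}$ if its condition holds and is empty otherwise, and $\min\emptyset=+\infty$.

Update (4) moves all rounded levels to the median label. Update (6) finds the smallest input whose label is at least this median. Update (5) raises the label of any agent that has a larger input and is not yet labeled above the median. The inputs are only compared and copied, so the running time does not depend on their magnitudes or on the gaps between them.

The *tracking algorithm* applies this routine to snapshots of the iterates. Fix an integer $q\ge1$ and a nondecreasing function $h$ with positive integer values. Define

$$s_0=0,\qquad s_{k+1}=s_k+h(s_k),\qquad \ell_k=s_{k+q}-s_k,\qquad M_k=\lfloor\ell_k^{1/8}\rfloor.$$

Run $k$ executes the routine with parameter $M_k$ during $[s_k,s_{k+q})$, in parallel on the coordinates of the inputs $\mathbf w_n^{s_k}$. For $s_{k+q}\le t<s_{k+q+1}$, the estimate $\mathbf x_n^t$ is agent $n$'s vector of final candidates from run $k$, with infinite entries replaced by $0$. For these $t$ we write $\sigma(t)=s_k$. Before time $s_q$, the estimates are $\mathbf 0$. Since $h$ is nondecreasing,

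$$0\le t-\sigma(t)<(q+1)h(t).\tag{7}$$

At most $q$ runs are in progress at once. A message therefore contains at most $qd$ candidates and $qd$ integers, and an agent stores $O(qd)$ numbers. By Lemmas 1 and 2, the integers of run $k$ have $O(\log M_k)$ bits once $M_k\ge N$.

**Theorem 1.** *Suppose that either*

*(i) Assumption 3 holds and $\liminf_{t\to\infty}q\,h(t)/\ln t>1/I$, or*

*(ii) Assumption 2 holds and $\liminf_{t\to\infty}h(t)/t>0$.*

*Then there is an a.s. finite time $T$, determined by the graph sequence, such that for all sequences of local iterates,*
$$\mathbf x_n^t=\boldsymbol\mu^{\sigma(t)}\qquad\text{for all }n\in[N],\ t\ge T.$$
*In particular, under Assumption 1, $e_t:=\max_n\|\mathbf x_n^t-\mathbf w^*\|\le\varepsilon_{\sigma(t)}$ for all $t\ge T$.*

**Corollary 1.** *Under Assumption 1, the following statements hold a.s.*

*(a) Under Assumption 2, take $q=1$ and $h(t)=t+1$. For every $\delta>0$, if $\varepsilon_t=o(t^{-\delta})$, then $e_t=o(t^{-\delta})$.*

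*(b) Under Assumption 3, take $q=1$ and any $h$ with $h(t)/\ln t\to\infty$ and $h(t)/t\to0$. Then, for every $\delta>0$,*
$$\limsup_t t^\delta e_t\le\limsup_t t^\delta\varepsilon_t,\qquad \limsup_t e_t^{1/t}\le\limsup_t\varepsilon_t^{1/t}.$$

*(c) Under Assumption 3, let $\kappa>1/I$ and take any integer $q>1/(\kappa I-1)$. For a suitable logarithmic $h$,*
$$e_t\le\varepsilon_{t-\lfloor\kappa\ln t\rfloor}\qquad\text{for all large }t.$$

By Remark 1, part (a) alone strengthens the rate in [1, Theorem 1] under weaker hypotheses. The next theorem shows that part (c) is sharp.

**Theorem 2.** *Let $N\ge3$ and $d=1$, and let Assumption 3 hold with $I<\infty$. Let $\varepsilon_t\to0$ be deterministic, positive and nonincreasing. For $t\ge3$, put*
$$D_t=\big\lceil(\ln t+\tfrac12\ln\ln t)/I\big\rceil.$$
*Consider any algorithm in the model of Section II. It may use identifiers, randomization, and unlimited memory and messages. It may also know the network law, the sequence $\varepsilon_t$ and the attacked set. Then there are deterministic iterates with $|w_n^t-w_n^*|\le\varepsilon_t$, whose limits $w_n^*$ have a unique median $w^*$, such that a.s.*
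$$\max_n|x_n^t-w^*|\ge\tfrac18\,\varepsilon_{t-D_t}\qquad\text{for infinitely many }t.$$

**Remark 3.** In the setting of Theorem 2, let $\varepsilon_t=\rho^t$ with $0<\rho<1$, and put $a_*=\ln(1/\rho)/I$. Corollary 1(c) attains error $O(t^a\rho^t)$ for every $a>a_*$. Theorem 2 forces error at least $\frac18t^{a_*}(\ln t)^{a_*/2}\rho^t$ infinitely often. Hence *the a.s. rate $O(t^a\rho^t)$ can be guaranteed if and only if $a>a_*$*. Taking $\varepsilon_t=(t+1)^{-\delta}/\ln(t+2)$ shows that the exponent $\delta$ in Corollary 1(a) is also optimal.

**Remark 4.** No choice of step sizes gives such rates for (1). Let $d=1$, let $\alpha_t,\beta_t\ge0$ with $\beta_t$ bounded, and let $e_t$ denote the error of (1). Suppose that $e_t\to0$ and that some agent has $w_n^t\to w_n^*\ne w^*$. Its sign term is eventually a constant $\pm1$. Summing (1) gives, for all large $a<b$,
$$\sum_{t=a}^{b-1}\alpha_t\le e_a+e_b+2N\sum_{t=a}^{b-1}\beta_te_t.$$
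The network average moves by at most $\alpha_t$ per step, so reaching an arbitrary $w^*$ requires $\sum_t\alpha_t=\infty$. It follows that $\sum_te_t=\infty$, which excludes every exponent above $1$. For the step sizes of [1], take $b=2a$. The left side is then of order $a^{1-\tau_1}$, which excludes $e_t=o(t^{-(\tau_1-\tau_2)})$.

## IV. Proof of Theorem 1

Lemmas 1–4 are deterministic. They concern one scalar run with $M\ge N$, started at time $0$, on an arbitrary graph sequence. We begin by showing that labels change only a bounded number of times.

**Lemma 1.** *Let $\pi_n=|\{m:v_m<v_n\}|$. For all $n$ and $t$:*

*(i) if $c_n^t<\infty$, then $c_n^t=v_m$ for some $m$ with $r_m^t\ge j_n^t$;*

*(ii) $0\le r_n^t\le\pi_n\le N-1$.*

*Consequently, the total increase of all labels is at most $N(N-1)/2$.*

*Proof.* Both claims hold at $t=0$, where $j_n^0=0$. Assume that they hold at time $t$.

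Labels never decrease. If $r_n$ increases, then $r_n^{t+1}=j_n^t+1$, and $v_n>c_n^t=v_m$ for some $m$ with $r_m^t\ge j_n^t$. Hence $r_n^{t+1}\le\pi_m+1\le\pi_n$. This proves (ii) at time $t+1$.

A finite candidate $c_m^t$ admitted in (6) equals some $v_{m'}$ with $r_{m'}^{t+1}\ge r_{m'}^t\ge j_m^t\ge j_n^{t+1}$. The input $v_n$ is admitted only if $r_n^{t+1}\ge j_n^{t+1}$. This proves (i) at time $t+1$.

The last claim follows from $\sum_n\pi_n\le N(N-1)/2$. □

Let $J^t=\mathrm{med}(r_1^t,\dots,r_N^t)$. The next lemma shows that the levels always enclose $RJ^t$.

**Lemma 2.** *Let $Y^t=[\min_ny_n^t,\ \max_ny_n^t]$. For every $t$:*

*(i) if no label changes at step $t$, then $Y^{t+1}\subseteq Y^t$;*

*(ii) $Y^t\subseteq[0,R(N-1)]$, and $|z_n^t|\le2\Lambda$ for all $n$;*

*(iii) $RJ^t\in Y^t$.*

*Proof.* Put $\tilde y_n=g(r_n^t,z_n^{t+1})$. The function $g(r,\cdot)$ is nondecreasing and $1$-Lipschitz, and $|z_n^{t+1}-z_n^t|\le N-1<2M$. If $z_n$ increases, some neighbor has $y_m^t\ge y_n^t+2M$, and so $y_n^t\le\tilde y_n\le y_m^t$. A decrease is symmetric. Thus $\tilde y_n\in Y^t$ in all cases, which proves (i).

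The level $y_n^{t+1}$ is the projection of $Rr_n^{t+1}$ onto an interval containing $\tilde y_n$. It therefore lies between $Rr_n^{t+1}$ and $\tilde y_n$. Induction and Lemma 1(ii) give $Y^t\subseteq[0,R(N-1)]$. Since $|z_n^t-y_n^t|\le\Lambda$ and $RN\le\Lambda$, (ii) follows.

For (iii), we drop the index $t$. Because $\psi$ is odd and the graphs are undirected, $\sum_nz_n=0$. With $u_n=z_n-y_n\in[-\Lambda,\Lambda]$, this reads

$$\sum_ny_n+\sum_nu_n=0.\tag{8}$$

By the definition of $g$, we have $u_n=\Lambda$ if $y_n>Rr_n$, and $u_n=-\Lambda$ if $y_n<Rr_n$.

Suppose that every level exceeds $RJ$. At least $\nu\ge N/2$ agents have $r_n\le J$, and hence $u_n=\Lambda$. Then $\sum_nu_n\ge0$ and $\sum_ny_n>0$, contradicting (8).

Suppose that every level is below $RJ$. At least $N-\nu+1>N/2$ agents have $r_n\ge J$, and hence $u_n=-\Lambda$. Then $\sum_nu_n\le-\Lambda$, whereas $\sum_ny_n\le RN(N-1)<\Lambda$. This also contradicts (8). □

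Call a link $\{n,m\}$ of $G_t$ *active* if $|y_n^t-y_m^t|\ge2M$, and let $A_t$ be the number of active links. We bound the total activity by a potential argument.

**Lemma 3.** $\sum_{t\ge0}A_t\le48M^7$.

*Proof.* Define
$$\Phi^t=\sum_n\int_0^{z_n^t}g(r_n^t,u)\,du,$$
so that $\Phi^0=0$. For $u$ between $0$ and $z_n^t$, the integrand lies between $g(r_n^t,0)=Rr_n^t$ and $y_n^t$, and hence in $[0,RN]$. Lemma 2(ii) then gives $\Phi^t\ge-2N^2R\Lambda$.

Split step $t$ into the change of loads and the subsequent change of labels. Let $\Delta_n=z_n^{t+1}-z_n^t$. Since $g(r,\cdot)$ is $1$-Lipschitz, the first part changes $\Phi$ by at most $\sum_ny_n^t\Delta_n+\frac12\sum_n\Delta_n^2$. By (4),
$$\sum_ny_n^t\Delta_n=-\sum_{\{n,m\}\text{ active}}|y_n^t-y_m^t|\le-2MA_t,\qquad \sum_n\Delta_n^2\le M\sum_n|\Delta_n|\le2MA_t.$$
The first part therefore decreases $\Phi$ by at least $MA_t$.

Raising one label by one changes its integrand by at most $R$, and so changes $\Phi$ by at most $2R\Lambda$. By Lemma 1, all label changes together add at most $N^2R\Lambda$. Combining the three bounds,
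$$M\sum_tA_t\le3N^2R\Lambda\le48M^8.\qquad\square$$

We can now prove that the routine is exact after a fixed number of connected intervals, whatever their lengths.

**Lemma 4.** *If $[0,\ell)$ contains $50M^7$ disjoint connected intervals, then $c_n^t=\mathrm{med}(v_1,\dots,v_N)$ for all $n$ and all $t\ge\ell$.*

*Proof.* After enlarging the intervals, we may assume that they partition $[0,\ell)$. Call a time $t$ *settled* if $Y^t$ has length less than $R/2$. At a settled time, Lemma 2(iii) gives $j_n^t=J^t$ for all $n$. If moreover no label changes at step $t$, then $t+1$ is settled by Lemma 2(i). Call an interval *good* if its first time is settled and no label changes at any of its steps.

*Step 1: there are $N+1$ consecutive good intervals.* Consider an interval with no label change and no active link. The levels are constant on it, and they differ by less than $2M$ across every link of its connected union graph. Their range is therefore less than $2M(N-1)<R/2$, so the interval is good. By Lemmas 1 and 3, at most $48M^7+N(N-1)/2$ intervals are not good.

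The successor of a good interval is good unless it contains a label change. Hence the good intervals form at most $N(N-1)/2+1$ maximal blocks of consecutive intervals. If each block had at most $N$ members, the total number of intervals would be at most $48M^7+N^2/2+N^3<50M^7$. This is a contradiction.

*Step 2: the candidates agree.* Take $N+1$ consecutive good intervals. Let $a$ be the first time of the first one, and $b$ the first time of the last one. Throughout these intervals the labels are constant, say $r_n$, and all rounded levels equal their median $J$. Put
$$B=\min\{v_m:r_m\ge J\}.$$
By Lemma 1(i), every candidate is at least $B$ during this period. By (6), an agent attaining the minimum has candidate $B$ at time $a+1$. An agent with candidate $B$ keeps it and passes it to all its neighbors. So in each of the intervals numbered $2,\dots,N$, the set of such agents grows unless it is already $[N]$. Thus $c_n^b=B$ for all $n$.

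*Step 3: $B$ is the median.* No label changes at step $b$. By (5), every agent with $r_n\le J$ must therefore have $v_n\le B$. There are at least $\nu$ such agents, so $\mathrm{med}(v)\le B$. At least $N-\nu+1$ agents have $r_n\ge J$, and each of them has $v_n\ge B$. Hence $\mathrm{med}(v)\ge B$.

*Step 4: the answer persists.* Suppose that a time $t\ge b$ is settled, with labels $r_n$ and all candidates equal to $B$. By Step 3, every agent with $v_n>B$ already has $r_n\ge J+1$, so (5) changes no label. Then $t+1$ is settled with the same median label, and (6) returns $B$ at every agent. Induction on $t$ completes the proof. □

It remains to count connected intervals. The following estimate is a variant of an argument in [16].

**Lemma 5.** *Under Assumption 3, let $\ell>K\ge1$ be integers. The probability that a given interval of length $\ell$ does not contain $K$ disjoint connected intervals is at most $(2^N\ell)^Kp^{\ell-K}$.*

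*Proof.* Starting at the left endpoint, divide time into successive shortest connected intervals. Their lengths $T_1,T_2,\dots$ are i.i.d. A union bound over cuts gives $\mathbb P(T_i>u)\le2^Np^u$ for every integer $u\ge0$, with $0^0=1$.

The event in question implies $T_1+\dots+T_K>\ell$. In that case there are integers $0\le u_i<T_i$ with $\sum_iu_i=\ell-K$. There are at most $\ell^K$ tuples of nonnegative integers with this sum. For each tuple, the probability that $T_i>u_i$ for all $i$ is at most $2^{NK}p^{\ell-K}$. □

*Proof of Theorem 1.* Put $K_k=50M_k^7\le50\ell_k^{7/8}$. Call run $k$ *successful* if $M_k\ge N$ and $[s_k,s_{k+q})$ contains $K_k$ disjoint connected intervals. This event depends only on the graphs. By Lemma 4, a successful run returns $\boldsymbol\mu^{s_k}$ at every agent, for all inputs. In view of (2), it suffices to show that a.s. all but finitely many runs are successful.

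We have $s_k\ge k$ and $\ell_k\ge qh(s_k)\to\infty$. Thus $M_k\ge N$ and $K_k<\ell_k$ for all large $k$.

*Case (i).* If $p=0$, Lemma 5 shows that every late run is a.s. successful. Otherwise, it bounds the failure probability by
$$\exp\big(-I\ell_k+O(\ell_k^{7/8}\ln\ell_k)\big)=\exp\big(-(I-o(1))\ell_k\big).$$
By hypothesis, there is $\eta>0$ with $I\ell_k\ge(1+2\eta)\ln k$ for all large $k$. The failure probability is therefore eventually at most $k^{-1-\eta}$, and the Borel–Cantelli lemma applies.

*Case (ii).* By ergodicity, every link of positive probability appears a.s., and these links form a connected graph. Hence there is an integer $H$ with $\chi:=\mathbb P([0,H)\text{ is connected})>0$. Let $F(t)$ be the number of $s<t$ for which $[s,s+H)$ is connected. Birkhoff's ergodic theorem gives $F(t)/t\to\chi$ a.s.

The hypothesis on $h$ gives $s_k=O(\ell_k)$. Therefore
$$F(s_k+\ell_k-H)-F(s_k)=\chi\ell_k+o(\ell_k)\quad\text{a.s.}$$
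All intervals counted by this difference lie in $[s_k,s_{k+q})$. Keeping every $H$-th one leaves $(\chi/H+o(1))\ell_k$ disjoint connected intervals. This number eventually exceeds $K_k$. □

*Proof of Corollary 1.* (a) Here $s_k=2^k-1$, so $\sigma(t)+1>(t+1)/4$. Apply Theorem 1(ii).

(b) Theorem 1(i) applies, and (7) gives $\sigma(t)/t\to1$. Both inequalities follow from $e_t\le\varepsilon_{\sigma(t)}$.

(c) The condition on $q$ means that $q\kappa/(q+1)>1/I$. Choose $\kappa'<\kappa$ with $q\kappa'/(q+1)>1/I$, and set
$$h(t)=\big\lceil\kappa'\ln(t+2)/(q+1)\big\rceil.$$
Theorem 1(i) applies, and (7) gives $t-\sigma(t)\le\lfloor\kappa\ln t\rfloor$ for all large $t$. The claim follows because $\varepsilon_t$ is nonincreasing. □

## V. Proof of Theorem 2

We attack the agents behind the weakest cut, and let the other solvers reveal the binary digits of the minimizer gradually. Let $S$ attain the maximum in (3). Passing to the complement if necessary, assume that $|S|\le N/2$. We first need long outages of this cut, which is a form of the classical law for longest runs [17].

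**Lemma 6.** *Almost surely, there are infinitely many $t$ such that no link leaves $S$ during $[t-D_t,t)$.*

*Proof.* Here $0<p<1$. Let $u_1<u_2<\cdots$ be the steps at which some link leaves $S$. The gaps $\gamma_i=u_{i+1}-u_i-1$ are i.i.d., with $\mathbb P(\gamma_i\ge m)=p^m$ for integers $m\ge0$. For $i\ge3$,
$$\mathbb P\big(\gamma_i\ge(\ln i+\ln\ln i)/I\big)\ge\frac{p}{i\ln i}.$$
By the second Borel–Cantelli lemma, infinitely many of these events occur.

The strong law of large numbers gives $u_{i+1}/i\to1/(1-p)$. So for $t=u_{i+1}$ we have $D_t=(\ln i+\frac12\ln\ln i)/I+O(1)$. Hence $\gamma_i\ge D_{u_{i+1}}$ for infinitely many $i$. □

*Proof of Theorem 2.* Let $b_t$ be the integer power of $2$ with $\varepsilon_t/2<b_t\le\varepsilon_t$. For $\theta\in[0,b_0)$, give every agent outside $S$ the iterates
$$w_n^t=b_t\lfloor\theta/b_t\rfloor.$$
These converge to $\theta$ with error at most $\varepsilon_t$. Give $\lfloor|S|/2\rfloor$ agents of $S$ the constant iterate $-1$, and give the rest of $S$ the constant iterate $b_0$. Since $N\ge3$, we have $\lceil|S|/2\rceil<N/2$. Thus $w^*=\theta$ is the unique median of the limits.

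Draw $\theta$ uniformly from $[0,b_0)$, independently of the graphs and of the algorithm's random seed. Fix a seed, a graph sequence satisfying Lemma 6, and an agent $n\in S$. Since $b_{t-D_t}\to0$, we can choose times $t_1<t_2<\cdots$ as in Lemma 6 so that $l_i:=b_{t_i-D_{t_i}}$ satisfies $l_{i+1}\le l_i/4$. Let $\mathcal G_i$ be the $\sigma$-algebra generated by $\lfloor\theta/l_i\rfloor$. These $\sigma$-algebras increase with $i$.

No message enters $S$ during $[t_i-D_{t_i},t_i)$, and the iterates within $S$ do not depend on $\theta$. All iterates up to time $t_i-D_{t_i}$ are functions of $\lfloor\theta/l_i\rfloor$. Hence $x_n^{t_i}$ is $\mathcal G_i$-measurable.

Given $\mathcal G_i$, the variable $\theta$ is uniform on an interval of length $l_i$. If $x_n^{t_i}$ is at least the midpoint of this interval, let $E_i$ be the event that $\theta$ lies in its first quarter. Otherwise, let $E_i$ be the event that $\theta$ lies in its last quarter. Then $E_i\in\mathcal G_{i+1}$ and $\mathbb P(E_i\mid\mathcal G_i)=1/4$. The events $E_i$ are therefore independent, and a.s. infinitely many of them occur. On $E_i$,
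$$|x_n^{t_i}-\theta|\ge l_i/4>\tfrac18\,\varepsilon_{t_i-D_{t_i}}.$$

The conclusion thus holds with probability one jointly over $\theta$, the graphs and the seed. By Fubini's theorem, it holds a.s. for almost every fixed $\theta$. Any such $\theta$ gives the required deterministic iterates. □

## VI. Conclusion

Resilience to data injection need not slow the local solvers. With anonymous broadcasts of $O(d)$ numbers, all agents retain every polynomial rate and every linear convergence ratio, even when a minority of the iterates is arbitrary. Over i.i.d. networks the remaining cost is a logarithmic delay, whose sharp constant is $1/I$.

Like the theorem of [1], these results are asymptotic in $t$. We have not optimized the bound $50M^7$, and the transient time it yields is large, especially for logarithmic $h$. Approaching the constant $1/I$ also uses knowledge of $I$ and an increasing number $q$ of concurrent runs, although $q=1$ suffices for every $\kappa>2/I$. Shortening the transient and removing these two requirements are natural next questions.
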